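\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\HT}{\mathcal{H}_T}
\newcommand{\re}{\operatorname{Re}}

\title{\Large A short proof of null controllability for a one-dimensional
stochastic Cahn--Hilliard type equation with Lipschitz drift and two controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of S.~Zhang, H.~Gao and G.~Yuan on a stochastic
Cahn--Hilliard type equation in an interval. If the drift nonlinearity is globally
Lipschitz in $(y,y_x,y_{xx})$ and vanishes at zero, then the equation is null
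controllable in any time, with a localized control in the drift and a control acting
everywhere in the diffusion. As in their work, the filtration is Brownian and the noise
coefficient is square integrable along trajectories. The proof uses no Carleman estimate,
adjoint equation or optimal control problem. We build a right inverse of
$\partial_t+\partial_x^4$, small in a weighted norm, from four first order ordinary
differential equations and a localization in time. A contraction argument and a
conditional expectation then give the controls.
\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Cahn--Hilliard equation,
weighted right inverse, martingale representation}

\section{Introduction and Main Results}

\subsection{Motivation}

The Cahn--Hilliard equation \cite{CH} is a fourth order parabolic model of phase
separation, to which Cook \cite{Cook} added noise to account for thermal fluctuations.
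Zhang, Gao and Yuan \cite{ZGY} proved that a semilinear stochastic equation of this type
can be steered to zero from any initial state. The problem has two difficulties. The
nonlinearity is random and involves two derivatives of the state, with an arbitrary
Lipschitz constant. Moreover, the controls may not anticipate the noise. In \cite{ZGY}
the two are treated together, through stochastic Carleman estimates whose proofs require
long computations. We show that each has an elementary solution once they are separated.

\subsection{Statement of main results}

Fix $T>0$ and a nonempty open subset $G_0$ of $G=(0,1)$, and put $Q=(0,T)\times G$. We
write $\chi_A$ for the indicator of a set $A$. The letter $C$ stands for absolute
constants.

Let $B$ be a real Brownian motion on a complete probability space
$(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F_t\}$ be its augmented natural
filtration. Adapted processes are taken progressively measurable. For a separable Hilbert
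space $H$, the adapted elements of $L^2(\Omega\times(0,T);H)$ form the closed subspace
$\LF(0,T;H)$. Solutions are understood in the variational sense, in the space of adapted
processes
\[
\HT=\LF(\Omega;C([0,T];L^2(G)))\cap\LF(0,T;H^2_0(G)).
\]
With the abbreviations $f[y]=f(\omega,t,x,y,y_x,y_{xx})$ and
$g[y]=g(\omega,t,x,y,y_x,y_{xx})$, the controlled system is
\begin{equation}\label{main}
\left\{
\begin{aligned}
&\dd y+y_{xxxx}\,\dd t=(f[y]+\chi_{G_0}u)\,\dd t+(g[y]+U)\,\dd B(t)&&\text{in }Q,\\
&y=y_x=0&&\text{on }(0,T)\times\{0,1\},\\
&y(0)=y_0&&\text{in }G.
\end{aligned}
\right.
\end{equation}
The hypotheses are those of \cite[Theorem 1.1]{ZGY}.
\begin{itemize}
\item[$(A_1)$] For every $y\in H^2_0(G)$, the processes $f[y]$ and $g[y]$ are adapted and
$L^2(G)$-valued. As in \cite[Remark 1.2]{ZGY}, this is understood to include that
$g[y]\in\LF(0,T;L^2(G))$ for $y\in\HT$.
\item[$(A_2)$] $f(\omega,t,x,0,0,0)=0$ on $\Omega\times Q$.
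\item[$(A_3)$] There is $\kappa>0$ such that, for $(\omega,t,x)\in\Omega\times Q$ and
$p,q\in\mathbb R^3$,
\[
|f(\omega,t,x,p)-f(\omega,t,x,q)|\le\kappa\sum_{j=1}^3|p_j-q_j|.
\]
\end{itemize}
They imply that $f[y]\in\LF(0,T;L^2(G))$ for all $y\in\LF(0,T;H^2(G))$. The boundary
values of $y$ do not matter here, since $f$ acts pointwise.

We call \eqref{main} \emph{globally null controllable} if, for every
$y_0\in L^2_{\mathcal F_0}(\Omega;L^2(G))$, there are controls
$u\in\LF(0,T;L^2(G_0))$, $U\in\LF(0,T;L^2(G))$ and a corresponding solution $y\in\HT$
with $y(T)=0$ almost surely.

\begin{remark}\label{wp}
Besides scalar It\^o calculus and martingale representation, we use one standard fact
about stochastic equations. For $y_0$ as above and $\psi,V\in\LF(0,T;L^2(G))$, the equation
\begin{equation}\label{additive}
\dd y+y_{xxxx}\,\dd t=(f[y]+\psi)\,\dd t+V\,\dd B(t),\qquad y(0)=y_0,
\end{equation}
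has exactly one solution in $\HT$. The case $f=0$ is included. This follows from
\cite[Theorem 4.2.4]{LiuR}. Its monotonicity and coercivity conditions hold because
$v=y-\tilde y\in H_0^2(G)$ satisfies
$(f[y]-f[\tilde y],v)_{L^2}\le\frac12\|v_{xx}\|^2_{L^2}+C\kappa^2\|v\|^2_{L^2}$.
\end{remark}

For deterministic semilinear fourth order equations, null controllability was obtained
from Carleman estimates in \cite{Zhou,Gao,Kassab}. For linear stochastic equations with
two controls, the Carleman method was developed by Tang and Zhang \cite{TZ} at second
order, and in \cite{GCL,LW22} at fourth order. Hern\'andez-Santamar\'ia, Le Balc'h and
Peralta \cite{HLP} reached semilinear stochastic heat equations by a contraction argument
for the source term in a weighted space. The same scheme is used in \cite{ZXB,ZGY,YZ}. In
\cite{ZGY} the contraction rests on a pointwise weighted identity, two Carleman estimates
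for backward stochastic equations (with sources in $L^2$ and in $H^{-2}$), and two families
of penalized optimal control problems. We know of no other proof of their theorem.

Recently L\"u and Wang \cite{LW26} showed that anticipating controls, chosen separately
for each $\omega$, can be made adapted by conditional expectation. The diffusion control
absorbs the resulting martingale. Their framework is formulated for linear systems and
takes deterministic controllability as an input.

We use the contraction of \cite{HLP} and the projection of \cite{LW26}. Since conditional
expectation does not commute with $f$, we place the projection inside the fixed point map.
What remains is a deterministic weighted estimate, which would ordinarily be derived from
a fourth order Carleman inequality. Our main contribution is a direct and elementary
construction that gives this estimate. The outcome is a self-contained proof of the
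following result, which is \cite[Theorem 1.1]{ZGY}.

\begin{theorem}\label{control}
Under $(A_1)$--$(A_3)$, system \eqref{main} is globally null controllable, for every $T>0$
and every nonempty open set $G_0\subset G$.
\end{theorem}

\begin{remark}\label{reduction}
As observed in \cite[Remark 1.2]{ZGY}, it suffices to find $u$ and $V$ such that the
solution of \eqref{additive} with $\psi=\chi_{G_0}u$ vanishes at time $T$. This solution
then solves \eqref{main} with $U=V-g[y]$. The function $g$ plays no other role, and
uniqueness for \eqref{main} is not needed.
\end{remark}

\begin{remark}\label{hinged}
The theorem also holds for the boundary conditions $y=y_{xx}=0$, with $H^2\cap H^1_0$ in
place of $H_0^2$ throughout; see \cite[Remark 1.3]{ZGY}. Appendix A gives the changes that
our proof needs in this case.
\end{remark}

To state the deterministic estimate we introduce a weight. Let $\lambda>\max\{1,4/T\}$.
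For $k\in\mathbb Z$ put
\[
\lambda_k=\lambda+|k|,\qquad I_k=[t_k,t_{k+1}),\qquad\text{where}\quad
t_0=T/2,\quad t_{k+1}-t_k=\lambda_k^{-2}.
\]
Since $\sum_{k\ge0}\lambda_k^{-2}\le2/\lambda<T/2$, the closure of the interval
$J=\bigcup_kI_k$ lies in $(0,T)$. Let $X$ be the Hilbert space of those $\phi\in L^2(Q)$
which vanish for $t\notin J$ and satisfy
\[
\|\phi\|_X^2:=\sum_{k\in\mathbb Z}\int_{I_k}\int_Ge^{2\lambda_k(1-x)}|\phi|^2\,\dd x\,\dd t
<\infty .
\]
Note that $\|\phi\|_{L^2(Q)}\le\|\phi\|_X$.

\begin{theorem}\label{inverse}
There are an absolute constant $C_0$ and a number $\lambda_*>\max\{1,4/T\}$, depending
only on $T$, with the following property. For every $\lambda\ge\lambda_*$ there is a
bounded linear operator $K:X\to L^2(0,T;H^3(G))$ such that $w=K\phi$ satisfies
\[
w_t+w_{xxxx}=\phi\ \text{ in }\mathcal D'(Q),\qquad
w=w_x=0\ \text{ at }x=0,\qquad w=0\ \text{ for }t\notin J,
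\]
and
\begin{equation}\label{Kest}
\|\partial_x^jw\|_X\le C_0\lambda^{j-3}\|\phi\|_X,\qquad j=0,1,2,3.
\end{equation}
\end{theorem}

\begin{remark}
Nothing is imposed at $x=1$, and this freedom plays the part of the control. The exponents
have a simple explanation. With the weight $e^{\lambda_k(1-x)}$, solving the equation gains
a factor $\lambda_k^{-3}$. Localizing to $I_k$ costs only $\lambda_k^2$, and so do the two
derivatives in $f$. Finally, the lengths $\lambda_k^{-2}$ are summable.
\end{remark}

\begin{remark}
The devices behind Theorem \ref{inverse} are classical. Right inverses with linear
exponential weights appear in Sylvester and Uhlmann \cite{SU}, and H\"ahner \cite{Ha}
constructed them by Fourier series. Reduction to first order factors goes back to
Calder\'on \cite{Ca}. Shrinking time intervals with a growing parameter are used by Lebeau
and Robbiano \cite{LR} and in the source term method \cite{LTT}. Our weight is a piecewise
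constant in time analogue of those of Fursikov and Imanuvilov \cite{FI}. Cutting off the
uncontrolled solution, as we do in Section 3, is a standard companion of such weights.
\end{remark}

Section 2 proves Theorem \ref{inverse}, and Section 3 deduces Theorem \ref{control} from it.

\section{The proof of Theorem \ref{inverse}}

We begin with a single time frequency. In the next lemma functions are complex valued, and
$|p|_\lambda=\|e^{\lambda(1-x)}p\|_{L^2(G)}$.

\begin{lemma}\label{ode}
For $\lambda\ge1$ and $\tau\in\mathbb R$ there is a linear map
$R_{\lambda,\tau}:L^2(G)\to H^4(G)$ such that $v=R_{\lambda,\tau}\phi$ satisfies
\[
v''''+i\tau v=\phi,\qquad v(0)=v'(0)=0,\qquad
|v^{(j)}|_\lambda\le C\lambda^{j-3}|\phi|_\lambda\quad(0\le j\le3).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{ode}]
{\it Step 1.} For $r\in\mathbb C$ define a right inverse of $\partial_x-r$ by
\[
(S_rp)(x)=\int_{x_r}^xe^{r(x-s)}p(s)\,\dd s,\qquad
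x_r=\begin{cases}0,&\re r\le\lambda,\\ 1,&\re r>\lambda.\end{cases}
\]
Put $d=|\re r-\lambda|$. After conjugation by $e^{\lambda(1-x)}$, the kernel has modulus
$e^{-d|x-s|}$ on one side of the diagonal and vanishes on the other. By Young's inequality,
the operator norm for $|\cdot|_\lambda$ satisfies
\begin{equation}\label{young}
\|S_r\|\le\int_0^1e^{-ds}\,\dd s\le\min\{1,1/d\}.
\end{equation}

{\it Step 2.} Let $\sigma=|\tau|^{1/4}$ and $N=\lambda+\sigma$. The roots
$r_1,\dots,r_4$ of $r^4+i\tau$ have modulus $\sigma$. We number them so that their real
parts are, in this order,
\[
-\sigma\cos\tfrac\pi8,\qquad-\sigma\sin\tfrac\pi8,\qquad
\sigma\sin\tfrac\pi8,\qquad\sigma\cos\tfrac\pi8 .
\]
Let $d_j=|\re r_j-\lambda|$. The point is that at most one of the $d_j$ can be small.
Since $\sin\frac\pi8>\frac13$, we have $d_1,d_2\ge N/3$. Since
$\cos\frac\pi8-\sin\frac\pi8>\frac12$, we have $\sigma\le2(d_3+d_4)$. Also
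$\lambda\le d_3+\sigma$. Hence $N\le5(d_3+d_4)$, so that $\max\{d_3,d_4\}\ge N/10$. Now
\eqref{young} gives
\begin{equation}\label{four}
\|S_{r_4}\|\le1,\qquad\|S_{r_3}S_{r_4}\|\le\frac{10}N,\qquad
\|S_{r_2}\|\le\frac3N,\qquad\|S_{r_1}\|\le\frac3N.
\end{equation}

{\it Step 3.} Set $v_4=\phi$, then $v_{j-1}=S_{r_j}v_j$ for $j=4,3,2,1$, and finally
$v=v_0$. Thus
\begin{equation}\label{chain}
v_{j-1}'=r_jv_{j-1}+v_j ,
\end{equation}
and $v''''+i\tau v=\prod_j(\partial_x-r_j)v=\phi$. Because $x_{r_1}=x_{r_2}=0$, we have
$v_0(0)=v_1(0)=0$, and hence $v(0)=v'(0)=0$.

By \eqref{four}, $|v_m|_\lambda\le CN^{m-3}|\phi|_\lambda$ for $0\le m\le3$. By
\eqref{chain}, $v^{(j)}$ is a linear combination of $v_0,\dots,v_j$ in which the
coefficient of $v_m$ has modulus at most $CN^{j-m}$. Therefore
\begin{equation}\label{Nest}
|v^{(j)}|_\lambda\le CN^{j-3}|\phi|_\lambda,\qquad0\le j\le3 .
\end{equation}
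As $N\ge\lambda$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{inverse}]
{\it Step 1.} We first solve the equation with a frozen weight. Let $\phi\in X$ and
$\phi_k=\chi_{I_k}\phi$. Expand $\phi_k$ in a Fourier series on $(0,T)$ and apply Lemma
\ref{ode} to each coefficient:
\[
\phi_k=\sum_{\tau\in\frac{2\pi}T\mathbb Z}e^{i\tau t}\phi_{k,\tau}(x),\qquad
w_k:=\re\sum_{\tau\in\frac{2\pi}T\mathbb Z}e^{i\tau t}R_{\lambda_k,\tau}\phi_{k,\tau}.
\]
Write $\|p\|_{(k)}=\|e^{\lambda_k(1-x)}p\|_{L^2(Q)}$, so that
$\|\phi\|_X^2=\sum_k\|\phi_k\|_{(k)}^2$. By Parseval's identity, the series defining $w_k$
converges in $L^2(0,T;H^3(G))$, and
\begin{equation}\label{frozen}
\|\partial_x^jw_k\|_{(k)}\le C\lambda_k^{j-3}\|\phi_k\|_{(k)},\qquad0\le j\le3.
\end{equation}
Moreover $(\partial_t+\partial_x^4)w_k=\phi_k$ in $\mathcal D'(Q)$, and
$w_k=\partial_xw_k=0$ at $x=0$.

{\it Step 2.} Next we localize in time. Let $I_k^*=I_{k-1}\cup I_k\cup I_{k+1}$. Choose
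smooth functions $\eta_k(t)$, supported in $I_k^*$, with $0\le\eta_k\le1$, $\eta_k=1$ on
$I_k$ and $|\eta_k'|\le C\lambda_k^2$. Define
\[
L\phi=\sum_k\eta_kw_k,\qquad M\phi=\sum_k\eta_k'w_k .
\]
Each $t$ lies in at most three of the $I_k^*$, and $|\lambda_{k\pm1}-\lambda_k|=1$. Hence
any functions $p_k$ that vanish for $t\notin I_k^*$ satisfy
\[
\Big\|\sum_kp_k\Big\|_X^2\le3e^2\sum_k\|p_k\|_{(k)}^2 .
\]
Together with \eqref{frozen} and $\lambda_k\ge\lambda$, this yields
\begin{equation}\label{LM}
\|\partial_x^jL\phi\|_X\le C\lambda^{j-3}\|\phi\|_X\quad(0\le j\le3),\qquad
\|M\phi\|_X\le C\lambda^{-1}\|\phi\|_X .
\end{equation}
The same bounds, applied to the tails, show that the series for $L\phi$ converges in
$L^2(0,T;H^3(G))$ and that for $M\phi$ in $L^2(Q)$. So $L\phi$ inherits the conditions at
$x=0$, and we may sum the identities
$(\partial_t+\partial_x^4)(\eta_kw_k)=\phi_k+\eta_k'w_k$ in $\mathcal D'(Q)$. We obtain
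\[
(\partial_t+\partial_x^4)L\phi=\phi+M\phi
\]
in all of $Q$, in particular across the endpoints of $J$.

{\it Step 3.} By \eqref{LM}, we can choose $\lambda_*$ so that
$\|M\|_{X\to X}\le\frac12$ for $\lambda\ge\lambda_*$. Then $\mathrm{Id}+M$ has an inverse
of norm at most $2$ on $X$, and $K=L(\mathrm{Id}+M)^{-1}$ has all the stated properties.
\end{proof}

\section{The proof of Theorem \ref{control}}

The value of $K\phi$ at time $t$ may depend on the future of $\phi$. To restore
adaptedness we use the orthogonal projection $\Pi$ of $L^2(\Omega\times(0,T);H)$ onto
$\LF(0,T;H)$. It is given by
\[
(\Pi W)(t)=\EE[W(t)\,|\,\mathcal F_t]\qquad\text{for a.e. }t .
\]
Being a conditional expectation, $\Pi$ commutes with $\partial_x$, with restriction to
subintervals of $G$, and with multiplication by bounded deterministic functions. Applying
the last property on each $I_k$, we see that $\Pi$ maps $\mathscr X:=L^2(\Omega;X)$ into
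itself, with
\begin{equation}\label{Pi}
\|\Pi W\|_{\mathscr X}\le\|W\|_{\mathscr X}.
\end{equation}

The next lemma says that projecting a solution only adds a diffusion term to its equation.
It is a variant of \cite[Lemma 2.3]{LW26} in which the time derivative takes values in
$H^{-2}(G)$ rather than in the state space. We prove it in full.

\begin{lemma}\label{lift}
Let $W\in L^2(\Omega\times(0,T);H^2_0(G))$ and $\Psi\in L^2(\Omega\times Q)$. Suppose that,
almost surely, $W=0$ for $t\notin J$ and $W_t+W_{xxxx}=\Psi$ in $\mathcal D'(Q)$. Then
there are $V\in\LF(0,T;L^2(G))$ and a version $w\in\HT$ of $\Pi W$ such that
\begin{equation}\label{lifted}
\dd w+w_{xxxx}\,\dd t=\Pi\Psi\,\dd t+V\,\dd B(t),\qquad w(0)=0,
\end{equation}
and $w(T)=0$ almost surely.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lift}]
Let $\{e_n\}\subset H_0^2(G)$ be an orthonormal basis of $L^2(G)$ with
$e_n''''=\mu_ne_n$. Then $\sum_n\mu_n(v,e_n)^2=\|v''\|_{L^2}^2$ for $v\in H^2_0(G)$. Put
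$W_n=(W,e_n)$ and $\Psi_n=(\Psi,e_n)$. Since $C_c^\infty(G)$ is dense in $H_0^2(G)$, we may
test the equation with $e_n$. This gives
\begin{equation}\label{mode}
W_n'=q_n:=\Psi_n-\mu_nW_n .
\end{equation}
As $W_n$ vanishes near $0$ and $T$, we have $W_n(t)=-\int_t^Tq_n\,\dd s$ and
$\int_0^Tq_n\,\dd s=0$.

The random variable $\int_0^T\Pi q_n\,\dd s$ is therefore centred. It is also square
integrable and $\mathcal F_T$-measurable. By martingale representation there is
$V_n\in\LF(0,T;\mathbb R)$ such that the process
\[
w_n(t):=\int_0^t\Pi q_n\,\dd s+\int_0^tV_n\,\dd B(s)
\]
vanishes at $t=T$. Conditioning $w_n(t)-w_n(T)$ on $\mathcal F_t$, we find
\[
w_n(t)=-\EE\Big[\int_t^T\Pi q_n\,\dd s\,\Big|\,\mathcal F_t\Big]
=-\EE\Big[\int_t^Tq_n\,\dd s\,\Big|\,\mathcal F_t\Big]=\EE[W_n(t)\,|\,\mathcal F_t].
\]
Thus $w_n=\Pi W_n$, and consequently
\begin{equation}\label{scalar}
\dd w_n+\mu_nw_n\,\dd t=\Pi\Psi_n\,\dd t+V_n\,\dd B(t),\qquad w_n(0)=w_n(T)=0 .
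\end{equation}
It\^o's formula for $w_n^2$ now gives
\[
\EE\int_0^TV_n^2\,\dd t=2\,\EE\int_0^T(\mu_nw_n^2-w_n\Pi\Psi_n)\,\dd t
\le\EE\int_0^T(2\mu_nW_n^2+W_n^2+\Psi_n^2)\,\dd t .
\]
The right side is summable in $n$, so $V=\sum_nV_ne_n\in\LF(0,T;L^2(G))$. Let $w\in\HT$ be
the solution of \eqref{lifted} given by Remark \ref{wp}. Its coefficient $(w,e_n)$ starts
from $0$ and solves the scalar equation in \eqref{scalar}, so it equals $w_n$. Hence
$w=\Pi W$ and $w(T)=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{control}]
Fix $\lambda=\max\{\lambda_*,6C_0\kappa\}$.

{\it Step 1.} We first remove the initial state. Let $\bar y\in\HT$ solve \eqref{additive}
with $\psi=V=0$. Take a smooth function $\gamma(t)$ equal to $1$ for $t\le t_0$ and to $0$
for $t\ge t_1$. Put $z=\gamma\bar y$ and $h=\gamma f[\bar y]+\gamma'\bar y$. Then $z\in\HT$,
$h\in\LF(0,T;L^2(G))$, and
\begin{equation}\label{z}
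\dd z+z_{xxxx}\,\dd t=h\,\dd t,\qquad z(0)=y_0,\qquad z(T)=0 .
\end{equation}
By $(A_2)$, $f[z]-h$ vanishes for $t\notin I_0$. Hence $f[z]-h\in\mathscr X$.

{\it Step 2.} Next we solve the nonlinear problem with boundary conditions at one end only.
For $\phi\in\mathscr X$, with $K$ acting for each $\omega$ separately, define
\[
\Gamma\phi=f[z+\Pi K\phi]-h .
\]
By Step 1, $\Gamma0\in\mathscr X$. By the pointwise bound $(A_3)$, together with \eqref{Pi}
and \eqref{Kest}, the difference $\Gamma\phi-\Gamma\tilde\phi$ lies in $\mathscr X$ and
\[
\|\Gamma\phi-\Gamma\tilde\phi\|_{\mathscr X}
\le\kappa\sum_{j=0}^2\|\Pi\,\partial_x^jK(\phi-\tilde\phi)\|_{\mathscr X}
\le\frac{3C_0\kappa}{\lambda}\|\phi-\tilde\phi\|_{\mathscr X}
\le\frac12\|\phi-\tilde\phi\|_{\mathscr X}.
\]
So $\Gamma$ has a fixed point $\phi^0\in\mathscr X$. Let $W^0=K\phi^0$.

The reflection $x\mapsto1-x$ preserves $\partial_t+\partial_x^4$. Hence Theorem
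\ref{inverse} also holds with the weights $e^{\lambda_kx}$ and the boundary conditions at
$x=1$. The same contraction, with the same $f$, $z$ and $h$, then gives $\phi^1$ and $W^1$.
For $m=0,1$ we have obtained $\phi^m\in L^2(\Omega\times Q)$ and
$W^m\in L^2(\Omega\times(0,T);H^3(G))$, vanishing for $t\notin J$, such that
\begin{equation}\label{onesided}
W^m_t+W^m_{xxxx}=\phi^m=f[z+\Pi W^m]-h,\qquad W^m=W^m_x=0\ \text{ at }x=m .
\end{equation}

{\it Step 3.} Finally we glue the two solutions inside $G_0$. Choose $a<b$ with
$[a,b]\subset G_0$, and a smooth function $\zeta(x)$ equal to $1$ on $[0,a]$ and to $0$ on
$[b,1]$. Then
\[
W:=\zeta W^0+(1-\zeta)W^1\in L^2(\Omega\times(0,T);H_0^2(G))
\]
vanishes for $t\notin J$. By the Leibniz rule,
\[
\Psi:=W_t+W_{xxxx}=\zeta\phi^0+(1-\zeta)\phi^1
+\sum_{j=0}^3\binom4j\zeta^{(4-j)}\,\partial_x^j(W^0-W^1)\in L^2(\Omega\times Q).
\]
Let $w$ and $V$ be given by Lemma \ref{lift}, and set
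\[
y=z+w\in\HT,\qquad u=h+\Pi\Psi-f[y]\in\LF(0,T;L^2(G)).
\]
Adding \eqref{lifted} and \eqref{z}, we obtain
\[
\dd y+y_{xxxx}\,\dd t=(f[y]+u)\,\dd t+V\,\dd B(t),\qquad y(0)=y_0,\qquad y(T)=0 .
\]

It remains to locate the support of $u$. For $x\in(0,a)$ we have $y=z+\Pi W^0$, so
\eqref{onesided} gives $\Psi=\phi^0=f[y]-h$ there. This process is adapted, so $\Pi$ leaves
it unchanged, and $u=0$ for $x\in(0,a)$. The same argument with $W^1$ gives $u=0$ for
$x\in(b,1)$. Thus $u=\chi_{G_0}u$. By Remark \ref{reduction}, the controls $u$ and
$U=V-g[y]$ steer \eqref{main} to zero.
\end{proof}

\section*{Appendix A}

Here we prove Remark \ref{hinged}. This appendix is not used in the proof of Theorem
\ref{control}.

\begin{proof}
We first show that Lemma \ref{ode} holds with the conditions $v(0)=v''(0)=0$. Keep the
function $v$ and the notation of its proof. If $\sigma\le\lambda$, then $x_{r_3}=0$, so
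$v_2(0)=0$ and already $v''(0)=0$.

If $\sigma>\lambda$, then $N/2\le\sigma\le N$. Since $r_2=\pm ir_1$, the function
\[
\tilde v=v-\frac{v''(0)}{2r_1^2}\,(e^{r_1x}-e^{r_2x})
\]
solves the same equation as $v$, and $\tilde v(0)=\tilde v''(0)=0$. Apply the inequality
$|p(0)|^2\le\|p\|_{L^2}^2+2\|p\|_{L^2}\|p'\|_{L^2}$ to $p=e^{\lambda(1-x)}v''$. By
\eqref{Nest}, this gives $e^\lambda|v''(0)|\le CN^{-1/2}|\phi|_\lambda$. For $m=1,2$ we also
have $|e^{r_mx}|_\lambda\le e^\lambda(2d_m)^{-1/2}\le Ce^\lambda N^{-1/2}$. Therefore
\[
|(\tilde v-v)^{(j)}|_\lambda\le C\sigma^{j-2}N^{-1}|\phi|_\lambda\le CN^{j-3}|\phi|_\lambda,
\qquad0\le j\le3,
\]
and $\tilde v$ satisfies \eqref{Nest} as well.

The trace of the second derivative is continuous on $H^3(G)$, so the proof of Theorem
\ref{inverse} carries over to the new conditions. In Remark \ref{wp} and Section 3, replace
$H_0^2$ by $H^2\cap H_0^1$ and take $e_n=\sqrt2\sin(n\pi x)$. Only \eqref{mode} needs a new
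justification, and only for the function $W$ built in Step 3 of the proof of Theorem
\ref{control}. This function takes values in $H^3(G)$ and satisfies $W=W_{xx}=0$ at both
endpoints. Its equation thus holds in $L^2(0,T;H^{-1}(G))$ and may be tested with
$e_n\in H_0^1(G)$. Since
\[
\langle W_{xxxx},e_n\rangle=-(W_{xxx},e_n')=(W_{xx},e_n'')=\mu_nW_n ,
\]
we again obtain \eqref{mode}.
\end{proof}

\end{document}
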